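# Scoring functions are optimal up to squaring on convex neutral domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much social welfare is lost by using a scoring function in place of an arbitrary social choice function. We answer this for all classes of electorates with nonnegative utilities that are closed under merging electorates and relabeling alternatives. If some randomized function has distortion $d$ on such a class, then a scoring function mixed with the uniform lottery has distortion at most an explicit $\Gamma(d)$. This bound equals $(2d-1)^2$ when $2d$ is an integer, does not depend on the number of alternatives, and is the best such bound for every $d$. For functions that examine $r$ alternatives at a time, we obtain $O(d+d^2/r)$, which is tight for $r\le 2d$. In particular, a generalization of stable lotteries is always within a factor of 3 of optimal. Mixed scoring functions approach $\Gamma(d)$ from sampled votes with an overhead that is logarithmic in the number of alternatives, for fixed $d$ and accuracy. One that meets the bound on most elections can be learned from sampled utility profiles in polynomial time.

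## 1. Introduction

In the utilitarian view of social choice, a social choice function sees rankings but is judged by the utilities behind them. Its *distortion* is the worst-case ratio between the best available social welfare and the welfare it obtains [19].

Boutilier, Caragiannis, Haber, Lu, Procaccia, and Sheffet [4] identified a recurring role for *scoring functions* in this setting. When agents are drawn independently from a known neutral distribution, a scoring function is exactly optimal. When utilities are only known to sum to one, a lottery built from harmonic scores is nearly optimal. For general distributions they proposed learning the best scoring function, while observing that it need not be optimal among all functions.

This raises a basic question: how much better can an arbitrary social choice function be? The optimal function may use all $m!$ frequencies of rankings of the $m$ alternatives, and a scoring function has only $m$ parameters. Moreover, each assumption about utilities or noise seems to need its own analysis.

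We show that two closure properties give a single, sharp answer. Call a class of electorates a *domain* if it is closed under merging electorates, in any proportions, and under relabeling alternatives. The worst-case and average-case models of [4] both define domains. So does any mixture of random utility models that treats the alternatives symmetrically.

### 1.1. Our results

Throughout, welfare is nonnegative and $m\ge3$. For $d\ge1$, let

$$\Gamma(d)=\min_{k\in\mathbb N,\ k>d}\left(1+\frac{k^2(d-1)}{k-d}\right).$$

We have $(2d-1)^2\le\Gamma(d)<(2d-1)^2+1$, with equality on the left when $2d$ is an integer.

In Section 3 we study a *worst-case model*. Suppose that some randomized function has distortion $d$ on a domain. We show that distortion $\Gamma(d)$ is attained by tossing a fixed biased coin and selecting either the winner of a fixed scoring function or a uniformly random alternative. No smaller bound holds for all domains, even for functions that make arbitrary use of how often each alternative occupies each position. When $d=1+\varepsilon$ is close to 1, the coin can be dropped, and a scoring function has distortion $1+8\varepsilon+O(\varepsilon^2)$. The existence of an average-case optimal scoring function [4, Theorem 4.2] follows from the case $d=1$.

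We then determine what it takes to avoid the square. Scores that depend on the positions of $r$ alternatives achieve distortion $4d^2/r+4d+r$, and the leading term is best possible when $r=o(d)$. With $r\le\lceil2d\rceil$ they achieve less than $3d$. It follows that the optimal distortion of every domain is determined, within a factor of 3, by profiles in which the alternatives form two classes of interchangeable members.

In Section 4 we study a *sampling model*. If any function attains distortion $d$ on a domain from $n$ sampled votes, then a mixed scoring function comes within any fixed factor of $\Gamma(d)$ from $O(dn\log m)$ votes.

In Section 5 we study a *learning-theoretic model*, in which elections are drawn from an unknown distribution on an unknown domain of distortion $d$. A polynomial-time algorithm uses $\tilde O(m/\varepsilon)$ utility profiles to find a mixed scoring function that meets the bound $\Gamma(d)$ on all but an $\varepsilon$ fraction of elections.

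### 1.2. Perspective and related work

The closest work is [4]. Its average-case theorem rests on Young's characterization [22] of scoring functions through neutrality and consistency under merging. We impose these two closure properties on the designer's uncertainty and obtain a quantitative conclusion. The test electorates in Section 3.1 adapt the $\Omega(\sqrt m)$ lower-bound construction of [4].

Other utilitarian justifications of scoring functions assume particular kinds of random electorates. Examples are the results of Apesteguia et al. [2], Pivato [18], Gonczarowski et al. [17], and, for power-mean welfare, Armstrong and Mattei [3]. Worst-case results have likewise addressed particular domains. Ebadian et al. [11] proved the optimal $O(\sqrt m)$ bound for unit-sum utilities using the stable lotteries of Cheng et al. [7]. Ebadian et al. [10] compute the best rule that selects alternatives in proportion to their scores. Gölz et al. [16] and Alipour and Goyal [1] bound the distortion of Borda and other rules under logistic noise. We know of no earlier comparison between scoring functions and arbitrary functions that covers all domains.

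Several of our tools come from elsewhere. The principle that linear methods are optimal, or nearly so, under convex uncertainty is classical in optimal recovery and statistics; see Donoho [9]. Section 4 uses the Le Cam–Birgé method for testing convex hypotheses, in the form developed by Goldenshluger et al. [15]. The game in Section 3.2 generalizes those behind maximal lotteries [12] and stable lotteries [7]. Rules that examine a bounded number of alternatives were studied for metric distortion by Charikar et al. [6]. Our lower bound uses Shamir's secret sharing [20], and Section 5 uses a standard compression argument [5, 13].

## 2. Preliminaries

Let $A$ be a set of $m\ge3$ alternatives. A *ranking* is a bijection $\sigma:A\to[m]$, and a *profile* $P$ is a probability distribution over rankings. An *electorate* is a pair $e=(P,w)$, where $w\in\mathbb R_{\ge0}^A$ gives the social welfare per agent of each alternative. For $C\subseteq A$, let $w(C)$ and $\bar w(C)$ be the sum and the average of $w$ over $C$. Set $\bar w(\emptyset)=0$ and $\bar w=\bar w(A)$. A permutation of $A$ acts on an electorate by relabeling both $P$ and $w$.

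A *domain* $V$ is a nonempty convex set of electorates that is invariant under all permutations of $A$. A *social choice function* $f$ maps profiles to lotteries over $A$. Its *distortion* on $V$ is the least $d\ge1$ such that

$$\max_{a\in A}w_a\le d\,\big(f(P)\cdot w\big)\qquad\text{for all }(P,w)\in V,$$

and is infinite if there is no such $d$. Let $d(V)$ be the infimum of the distortion over all $f$. The uniform lottery shows that $d(V)\le m$.

Here are four examples, with $\delta_\sigma$ denoting the point mass at $\sigma$.

- The *unit-sum domain* is the convex hull of the pairs $(\delta_\sigma,u)$, where $u\ge0$ sums to one and is nonincreasing along $\sigma$.
- A neutral distribution over utility functions, with finite mean and random tie-breaking, gives the convex hull of the pairs $(\delta_\sigma,\mathbb E[u\mid\sigma])$. For independent agents, $w$ is the expected welfare given the votes, and $d(V)=1$.
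- A neutral noise model that turns $u$ into a distribution $P_u$ over rankings gives the convex hull of the pairs $(P_u,u)$. Here $u$ ranges over any set of nonnegative utility functions closed under relabeling.
- Any collection of observed elections generates a domain by relabeling and merging.

For $s\in\mathbb R^m$, let $\mathrm{sc}(a,P)=\mathbb E_{\sigma\sim P}[s_{\sigma(a)}]$. The *scoring function* of $s$ selects an alternative of maximum score, breaking ties uniformly. As in [4, Section 5.4], $s$ need not be monotone. A *mixed scoring function* applies a scoring function with a fixed probability and otherwise selects uniformly from $A$.

A function is *$r$-local* if its output is determined by the joint distributions of the positions of $r$-tuples of alternatives. Mixed scoring functions are 1-local, and rules based on pairwise majority margins are 2-local.

The function $\Gamma$ is continuous. Since

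$$\frac{k^2}{k-d}=4d+\frac{(k-2d)^2}{k-d}$$

decreases for $d<k\le2d$ and increases afterwards, the minimum defining $\Gamma(d)$ is attained at some $k\in\{\lfloor2d\rfloor,\lceil2d\rceil\}$. We call this integer $k(d)$. The same identity gives the bounds on $\Gamma$ stated in Section 1.1.

We need two facts from convexity. All sets below lie in Euclidean spaces. The first fact is a special case of the minimax theorem.

**Lemma 2.1.** (See Sion [21].) *Let $X$ be convex, and let $K$ be nonempty, compact, and convex. Let $\Phi:X\times K\to\mathbb R$ be continuous, affine in its first argument, and convex in its second. If every $x\in X$ has some $z\in K$ with $\Phi(x,z)\le0$, then a single $z\in K$ works for all $x$.*

**Lemma 2.2.** *Let $X'\subseteq X$ be convex. Let $L$ be an affine map from $X$ to probability vectors such that $L(X')$ meets the relative interior of $L(X)$. Let $F:X\to\mathbb R$ and $G:X'\to\mathbb R$ be affine, with $F(x)\le G(x')$ whenever $L(x)=L(x')$. Then some vector $s$ satisfies $F\le s\cdot L$ on $X$ and $s\cdot L\le G$ on $X'$.*

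**Proof.** On $Z=L(X)-L(X')$, define the concave function

$$g(z)=\sup\{F(x)-G(x'):L(x)-L(x')=z\}.$$

The origin is in the relative interior of $Z$, and $g(0)\le0$. Hence $g$ is finite and has a supergradient $s_0$ at the origin. Thus $F(x)-s_0\cdot L(x)\le G(x')-s_0\cdot L(x')$ for all $x,x'$. Choose a constant between the supremum of the left side and the infimum of the right side, and add it to every entry of $s_0$. □

## 3. The worst-case model

We start with a limit on what local functions can achieve. Its proof is in Appendix A.

**Theorem 3.1.** *For every $d>1$, integer $r\ge1$, and $\varepsilon>0$, there are $m$ and a domain $V$ inside the unit-sum domain such that $d(V)\le d$, but every $r$-local function has distortion at least*

$$1+\frac{\Gamma(d)-1}{r}-\varepsilon .$$

The upper bounds of this section use the hypothesis $d(V)\le d$ only through the following observation.

**Lemma 3.2.** *Let $(P,w)$ belong to a domain $V$. Suppose that $P$ is invariant under a permutation group whose orbits are $U$ and $A\setminus U$, one of which may be empty. Then*

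$$\max_a w_a\le d(V)\cdot\max\{\bar w(U),\ \bar w(A\setminus U)\}.\tag{1}$$

**Proof.** For each $\pi$ in the group, $(P,\pi w)\in V$. A function $f$ of distortion $d$ therefore satisfies $\max_a w_a\le d\,f(P)\cdot\pi w$. Average over $\pi$, which replaces $w$ by its averages on the orbits, and take the infimum over $f$. □

### 3.1. Scoring functions

A *certificate* for a set of electorates is a triple $(s,\beta,\gamma)$, with $\beta,\gamma\ge0$ and $\beta+\gamma\ge1$, such that each $(P,w)$ in the set satisfies

$$w_b-\beta w_a-\gamma\bar w\ \le\ \mathrm{sc}(b,P)-\mathrm{sc}(a,P)\qquad\text{for all }a,b\in A.\tag{2}$$

Its *value* is $\beta+\gamma$. If $a$ has maximum score, the right side is nonpositive. So the mixed scoring function that uses $s$ with probability $\beta/(\beta+\gamma)$ has distortion at most the value.

**Theorem 3.3.** *Every domain with $d(V)\le d$ has a certificate of value at most $\Gamma(d)$. In particular, some mixed scoring function has distortion at most $\Gamma(d)$ on $V$.*

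By Theorem 3.1 with $r=1$, this bound is best possible for every $d$. We first set up a construction that is also used in Section 4.

Let $k=k(d)$. If $k>m$, then $2d>m$ and $\Gamma(d)>(m-1)^2\ge m$, so the certificate $(0,0,m)$ suffices. Assume therefore that $k\le m$.

The *view* of an alternative $a$ in an electorate $e=(P,w)$ is $v(e,a)=(p,x,y)$. Here $p$ is the distribution of the position of $a$, while $x=w_a$ and $y=\bar w(A\setminus\{a\})$. Let $W$ be the set of views arising in $V$. By relabeling, $W$ is the image of $V$ under $v(\cdot,a)$ for any fixed $a$, so it is convex.

For $v=(p,x,y)\in W$, define an electorate $v[a]$ as follows. The position of $a$ has distribution $p$, and the other alternatives fill the remaining positions uniformly at random. The welfare is $x$ for $a$ and $y$ for all others. This electorate lies in $V$: take an electorate in which $a$ has view $v$, and average it over the permutations that fix $a$.

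Fix distinct alternatives $a_1,\dots,a_k$. For views $v=(p,x,y)$ and $v'=(p',x',y')$, form the *test electorate*

$$E(v,v')=\frac1k\Big(v[a_1]+\sum_{j=2}^k v'[a_j]\Big)\in V.$$

In it, $a_1$ has welfare $(x+(k-1)y')/k$. Consider a lottery that gives probability $t$ to $a_1$ and probability $t'$ to each of $a_2,\dots,a_k$. It obtains at least $1/d$ of the welfare of $a_1$ if and only if $F_t(v)\le G_{t'}(v')$, where

$$F_t(v)=x-d\big(tx+(1-t)y\big),\qquad G_{t'}(v')=(k-1)\Big(d\big(t'x'+(1-t')y'\big)-y'\Big).$$

**Lemma 3.4.** *Let $t,t'\ge0$ satisfy $t+(k-1)t'\le1$ and $dt<1$, and put $\Lambda=1+k(d-1)/(1-dt)$. Suppose that $F_t(v)\le G_{t'}(v)$ for all $v\in W$. Then either the uniform lottery has distortion at most $\Lambda$ on $V$, or there are $\alpha>0$ and $\beta,\gamma\ge0$, with $1\le\beta+\gamma\le\Lambda$, such that*

$$F_t(v(e,b))-G_{t'}(v(e,a))=\alpha\,(w_b-\beta w_a-\gamma\bar w)\tag{3}$$

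*for all $e=(P,w)\in V$ and $a,b\in A$.*

**Proof.** Substituting $y=(m\bar w-x)/(m-1)$ in both views turns the left side of (3) into $\alpha w_b-\beta_0w_a-\gamma_0\bar w$, where

$$\alpha=1-dt+\frac{d(1-t)}{m-1},\qquad \beta_0=(k-1)\Big(dt'-\frac{d(1-t')-1}{m-1}\Big),$$

$$\gamma_0=\frac m{m-1}\Big(d\big(k-t-(k-1)t'\big)-(k-1)\Big).$$

We have $\alpha\ge1-dt>0$ and $\gamma_0\ge0$. Evaluating this algebraic identity at the all-ones vector gives $\beta_0+\gamma_0-\alpha=k(d-1)$.

If $\beta_0\ge0$, take $\beta=\beta_0/\alpha$ and $\gamma=\gamma_0/\alpha$. If $\beta_0<0$, the hypothesis with $a=b$ gives, for every $b$,

$$w_b\le\frac{\gamma_0}{\alpha-\beta_0}\,\bar w=\Big(1+\frac{k(d-1)}{\alpha-\beta_0}\Big)\bar w\le\Lambda\bar w.\qquad\square$$

**Proof of Theorem 3.3.** Let $U=\{a_1,\dots,a_k\}$. If $p=p'$, the profile of $E(v,v')$ is invariant under every permutation that preserves $U$. By Lemma 3.2, the uniform lottery on $U$ or the uniform lottery on $A\setminus U$ obtains at least $1/d$ of the welfare of $a_1$. Hence $F_t(v)\le G_t(v')$ for $t=1/k$ or for $t=0$.

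The pairs $(v,v')$ with $p=p'$ form a convex set. By Lemma 2.1, a single $t\in[0,1/k]$ works for all of them. Lemma 2.2, with $X=X'=W$ and $L(v)=p$, now gives $s\in\mathbb R^m$ such that

$$F_t(v)\le s\cdot p\le G_t(v)\qquad\text{for all }v=(p,x,y)\in W.\tag{4}$$

Apply Lemma 3.4 with $t'=t$. Since $t\le1/k$, we have $\Lambda\le\Gamma(d)$. In the first case of that lemma, $(0,0,\Lambda)$ is a certificate. In the second, (3) and (4) show that $(s/\alpha,\beta,\gamma)$ is a certificate. □

When near-optimal welfare is attainable at all, mixing is unnecessary.

**Corollary 3.5.** *If a domain has $d(V)\le1+\varepsilon$ with $0\le\varepsilon<1/5$, then some scoring function has distortion at most $(1+3\varepsilon)/(1-5\varepsilon)$ on it.*

**Proof.** Taking $k=2$ shows that $\Gamma(1+\varepsilon)\le\Lambda:=(1+3\varepsilon)/(1-\varepsilon)<2$. Take a certificate and raise $\gamma$ until its value is $\Lambda$. Let $b$ be optimal and let $a$ have maximum score. Then $w_b\le\beta w_a+\gamma\bar w$, and both $w_a$ and $\bar w$ are at most $w_b$. If $\gamma\le\Lambda/2$, then

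$$w_a\ge\frac{1-\gamma}{\Lambda-\gamma}\,w_b\ge\frac{2-\Lambda}{\Lambda}\,w_b=\frac{1-5\varepsilon}{1+3\varepsilon}\,w_b.$$

Otherwise $\beta\le\Lambda/2$, and the same bound holds for $\bar w$. The constant score vector then suffices. □

### 3.2. Scores of higher order

Let $2\le r\le m$. A *score of order $r$* assigns a number $s(j,J)$ to each position $j$ and each set $J$ of $r-1$ other positions. For a committee $B$ of $r-1$ alternatives, set

$$\mathrm{sc}(a,B,P)=\mathbb E_{\sigma\sim P}\big[s(\sigma(a),\sigma(B))\big]\quad\text{if }a\notin B,$$

and set $\mathrm{sc}(a,B,P)=0$ if $a\in B$. For an $r$-set $C$, let

$$\varphi(C)=\frac1r\sum_{a\in C}\mathrm{sc}(a,C\setminus\{a\},P).$$

A *stable scoring function of order $r$* proceeds in three steps.

1. Draw $B$ from a lottery over committees that minimizes $\max_a\mathbb E_B[\mathrm{sc}(a,B,P)]$.
2. Find an $r$-set $C^*$ that maximizes $\varphi$.
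3. Choose one of $B$, $A\setminus B$, $C^*$, and $A\setminus C^*$ according to fixed probabilities, and select uniformly from it. An empty set receives probability zero.

With ties resolved as a function of the scores, such a function is $r$-local. The uniform lottery is a special case, obtained by weighting $B$ and $A\setminus B$ by their sizes.

Let $d_{\rm sym}(V)$ be the least number, at least 1, that can replace $d(V)$ in (1) for all $U$ and all $(P,w)\in V$ such that $P$ is invariant under *every* permutation preserving $U$. Lemma 3.2 gives $d_{\rm sym}(V)\le d(V)$.

**Theorem 3.6.** *Let $V$ be a domain.*

*(i) If $d(V)\le d$ and $2\le r\le m$, some stable scoring function of order $r$ has distortion at most $4d^2/r+4d+r$.*

*(ii) If $d_{\rm sym}(V)\le d$, some stable scoring function of order at most $\lceil2d\rceil$ has distortion less than $3d$. In particular,*

$$d_{\rm sym}(V)\le d(V)<3\,d_{\rm sym}(V).$$

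**Proof.** For (i), let $\ell=\lceil2d/r\rceil$ and $(\gamma,\beta,\gamma')=(2d,\,2d,\,2d(\ell-1))$. For (ii), let $r=\lceil2d\rceil$, $\ell=1$, and $(\gamma,\beta,\gamma')=(d,0,0)$.

If $m\le\ell r$, the uniform lottery suffices, because $\ell r<2d+r$ in (i) and $\ell r<3d$ in (ii). Assume $m>\ell r$. We will obtain distortion at most $r-1+\gamma+\beta+\gamma'$, which implies both bounds.

Fix an ordered $r$-set $C$ with first element $a$, and let $B=C\setminus\{a\}$. Let $L(e)$ be the joint distribution of the positions of the members of $C$. Let $V'\subseteq V$ consist of the electorates invariant under permutations of $C$. Define

$$F(e)=w_a-w(B)-\gamma\bar w(A\setminus B),\qquad G(e)=\beta\bar w(C)+\gamma'\bar w(A\setminus C).$$

*Step 1: if $e\in V$, $e'\in V'$, and $L(e)=L(e')$, then $F(e)\le G(e')$.*

Average both electorates over the permutations of $A\setminus C$. This changes none of $L$, $F$, and $G$. The two electorates now have the same profile, which is invariant under all permutations preserving $C$. In $e$, let $x=w_a$ and let $y$ be the common welfare outside $C$. In $e'$, let $x'$ and $y'$ be the common welfare inside and outside $C$.

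The number $\bar w(A\setminus B)$ lies between $x$ and $y$. If $x\le y$, then $F(e)\le0\le G(e')$. Otherwise $\bar w(A\setminus B)\ge y$, and it is enough to show that

$$x\le w(B)+\gamma y+\beta x'+\gamma'y'.\tag{5}$$

In case (ii), the definition of $d_{\rm sym}$ gives either $x\le dy$ or $x\le d\,w(C)/r\le(x+w(B))/2$. Each implies (5).

In case (i), take disjoint $r$-sets $C_1=C,C_2,\dots,C_\ell$ with union $U$. Merge, in equal proportions, $e$ and the $\ell-1$ copies of $e'$ in which $C_2,\dots,C_\ell$ play the role of $C$. The resulting profile is invariant under every permutation that maps these blocks onto one another. The orbits of this group are $U$ and $A\setminus U$.

Multiply the merged welfare by $\ell$. Its value at $a$ is at least $x$, and its value outside $U$ is $y+(\ell-1)y'$. To its average on $U$, the electorate $e$ contributes at most $w(C)/(\ell r)+y$, and each copy of $e'$ contributes at most $x'/\ell+y'$. Since $\ell r\ge2d$, Lemma 3.2 gives

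$$x\le\frac{x+w(B)}2+d\big(x'+y+(\ell-1)y'\big),$$

which is (5).

*Step 2: construction of the score.*

Take an electorate whose image lies in the relative interior of $L(V)$, and average it over the permutations of $C$. The result lies in $V'$, and its image is still in that relative interior. Lemma 2.2 therefore gives a function $s$ on $r$-tuples of distinct positions with $F\le s\cdot L$ on $V$ and $s\cdot L\le G$ on $V'$.

Both inequalities survive averaging $s$ over the permutations of its last $r-1$ arguments. So we may take $s$ to be a score of order $r$. By relabeling, for every $(P,w)\in V$, every committee $B$, and every $a\notin B$,

$$w_a-w(B)-\gamma\bar w(A\setminus B)\le\mathrm{sc}(a,B,P).\tag{6}$$

This also holds for $a\in B$, because the left side is then nonpositive.

Averaging $(P,w)$ over the permutations of $C$ leaves $G$ unchanged and makes $s\cdot L$ equal to $\varphi(C)$. Hence, again by relabeling, every $r$-set $C$ satisfies

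$$\varphi(C)\le\beta\bar w(C)+\gamma'\bar w(A\setminus C).\tag{7}$$

*Step 3: the value of the game.*

Let $\lambda$ be any lottery on $A$ with full support, and write $\lambda^B=\prod_{b\in B}\lambda_b$. Draw $a$ from $\lambda$. Independently, draw a committee $B$ with probability $\lambda^B/Z$, where $Z$ is the normalizing constant. Grouping terms by $C=B\cup\{a\}$ gives

$$\mathbb E[\mathrm{sc}(a,B,P)]=\sum_{|C|=r}\frac{r\lambda^C}{Z}\,\varphi(C).$$

The coefficients sum to $\Pr[a\notin B]\le1$, so this expectation is at most $\max\{0,\varphi(C^*)\}$. By continuity in $\lambda$ and the minimax theorem for finite games, the minimax lottery over committees satisfies $\mathbb E_B[\mathrm{sc}(a,B,P)]\le\max\{0,\varphi(C^*)\}$ for every $a$. Together with (6) and (7), this yields

$$w_a\le\mathbb E_B\big[(r-1)\bar w(B)+\gamma\bar w(A\setminus B)\big]+\beta\bar w(C^*)+\gamma'\bar w(A\setminus C^*).$$

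Choose the four sets with probabilities proportional to $r-1$, $\gamma$, $\beta$, and $\gamma'$. □

Part (ii) lets one prove an upper bound on distortion without designing a rule. For example, suppose that utilities are unit-sum but reports are inaccurate: each alternative is displaced, adversarially, by fewer than $\kappa$ positions. We claim that $d(V)=O(\sqrt{\kappa m})$.

Let $P$ be invariant under all permutations preserving $U$, and let $b$ be optimal. Replacing $U$ by its complement if necessary, assume $b\in U$. Put $M=\max\{\bar w(U),\bar w(A\setminus U)\}\ge1/m$ and $j=\lceil\sqrt{\kappa m}\rceil$. If $|U|\le j$, then $w_b\le jM$.

Otherwise, let $C$ consist of $b$ and the $j-1$ other members of $U$ of least welfare, so that $w(C\setminus\{b\})\le jM$. An agent who truly ranks $b$ first within $C$ reports it among the first $2\kappa$ members of $C$. By symmetry, at most a $2\kappa/j$ fraction of the agents do so. Every other agent values some member of $C\setminus\{b\}$ at least as much as $b$. Thus

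$$w_b\le jM+2\kappa/j\le(j+2\kappa m/j)M,$$

and the claim follows from (ii). For $\kappa=1$ this recovers the bound of Ebadian et al. [11] up to a constant factor.

## 4. The sampling model

We now allow the function to see only finitely many votes. An *$n$-vote function* maps sequences of $n$ rankings to lotteries. It has distortion at most $d\ge1$ on $V$ if, for every $(P,w)\in V$, its expected welfare on $n$ independent draws from $P$ is at least $\max_aw_a/d$. Welfare is still that of the whole population.

**Theorem 4.1.** *Suppose that some $n$-vote function has distortion at most $d$ on a domain $V$, and let $\eta,\delta\in(0,1)$. There is a mixed scoring function whose distortion on $N\ge128\,dn\,\eta^{-2}\ln(m/\delta)$ votes is at most*

$$\frac1{1-\delta}\left(1+\frac{\Gamma(d)-1}{1-\eta}\right).$$

**Proof.** Use the notation of Section 3.1, and assume as before that $k=k(d)\le m$. Averaging over relabelings makes the given function neutral without increasing its distortion.

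Let $H(p,p')=\sum_j\big(\sqrt{p_j}-\sqrt{p'_j}\big)^2$. We use three standard properties of $H$. It is jointly convex, it is subadditive over product distributions, and total variation distance is at most $\sqrt H$. Set $h=\eta^2/(32dn)$ and $\xi=\eta/(4d)$.

Suppose that views $v,v'$ satisfy $H(p,p')\le h$. Let $P_1$ be the profile of $E(v,v')$, and obtain $P_2$ by exchanging $a_1$ and $a_2$. Joint convexity gives $H(P_1,P_2)\le2h/k$. The total variation distance between their $n$-fold products is therefore at most $\sqrt{2nh/k}\le\xi$.

Under $P_1$, the function selects $a_1$ with some probability $t$ and each of $a_2,\dots,a_k$ with a common probability $t'$. Under $P_2$ it selects $a_1$ with probability $t'$. Consequently $F_t(v)\le G_{t'}(v')$ for some point of

$$K=\{(t,t')\in\mathbb R^2_{\ge0}:\ t+(k-1)t'\le1,\ \ t-t'\le\xi\}.$$

The pairs of views with $H(p,p')\le h$ form a convex set. By Lemma 2.1, one point $(t,t')\in K$ works for all of them.

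The constraints of $K$ imply $t\le1/k+\xi$. Also $1-d/k\ge1/4$, because $k\ge2$ and $2d<k+1$. Thus $1-dt\ge(1-\eta)(1-d/k)$, and Lemma 3.4 applies with

$$\Lambda\le1+\frac{\Gamma(d)-1}{1-\eta}.$$

If the uniform lottery has distortion at most $\Lambda$, we are done. Otherwise take $\beta,\gamma$ satisfying (3).

Call a pair $(v,v')$ *bad* if $F_t(v)>G_{t'}(v')$. The bad pairs form a convex set, and each has $H(p,p')>h$. Choose $M$ with $2e^{-M}\le h/2$. For a bad pair, let $s_j$ be $\frac12\ln(p_j/p'_j)$ truncated to $[-M,M]$, with $s_j=0$ if both probabilities vanish. Then

$$p_je^{-s_j}+p'_je^{s_j}\le2\sqrt{p_jp'_j}+e^{-M}(p_j+p'_j).$$

Summing over $j$ gives

$$\sum_j\big(p_je^{-s_j}+p'_je^{s_j}\big)\le2-h/2.\tag{8}$$

By Lemma 2.1, a single $s\in[-M,M]^m$ satisfies (8) for all bad pairs.

Now fix an electorate $(P,w)\in V$ and an optimal alternative $b$. If $w_b>\beta w_a+\gamma\bar w$, then by (3) the views of $b$ and $a$ form a bad pair. The AM–GM inequality and (8) give

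$$\mathbb E_{\sigma\sim P}\exp\big((s_{\sigma(a)}-s_{\sigma(b)})/2\big)\le1-h/4.$$

By Markov's inequality, the probability that $a$ scores at least as much as $b$ on $N$ votes is at most $e^{-Nh/4}\le\delta/m$. So with probability at least $1-\delta$, every top scorer $a$ satisfies $w_b\le\beta w_a+\gamma\bar w$. Using $s$ with probability $\beta/(\beta+\gamma)$ yields expected welfare at least $(1-\delta)w_b/\Lambda$. □

## 5. The learning-theoretic model

Finally, suppose that the domain is unknown. As in [4], we observe independent samples from a distribution $D$ over elections. Each sample lists the rankings and the rational utilities of finitely many agents, and so defines an electorate.

Our algorithm finds a certificate of minimum value for the sample. This is a linear program in $m+2$ variables. Among its optimal solutions the algorithm returns the one of least Euclidean norm, which is a convex quadratic program. Both steps take polynomial time [14].

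**Theorem 5.1.** *Suppose that $D$ is supported on a domain with $d(V)\le d$, and let $\varepsilon,\delta\in(0,1/2)$. The algorithm, which knows neither $V$ nor $d$, returns a certificate of value $\Lambda\le\Gamma(d)$. Given*

$$T=O\left(\frac{m\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)$$

*samples, with probability at least $1-\delta$ the associated mixed scoring function obtains at least $1/\Lambda$ of the optimal welfare on all but an $\varepsilon$ fraction of elections under $D$.*

**Proof.** The bound on $\Lambda$ follows from Theorem 3.3.

Let $z^*\in\mathbb R^{m+2}$ be the output, and let $K_i$ be the convex set defined by (2) for sample $i$. Let $Z$ be the set of triples, with $\beta,\gamma\ge0$ and $\beta+\gamma\ge1$, that have smaller value than $z^*$, or equal value and smaller norm. This set is convex, and $Z\cap K_1\cap\dots\cap K_T$ is empty.

By Helly's theorem [8], some $m+3$ of these sets have empty intersection. One of them is $Z$, since $z^*$ lies in every $K_i$. Thus some $m+2$ samples already produce the output $z^*$.

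Fix a set of $m+2$ indices. The output on these samples is independent of the others. If it violates (2) on more than an $\varepsilon$ fraction of elections, it satisfies all the other samples with probability at most $(1-\varepsilon)^{T-m-2}$. The overall failure probability is therefore at most

$$\binom T{m+2}(1-\varepsilon)^{T-m-2},$$

which is at most $\delta$ for the stated $T$. □

Boutilier et al. [4] show that maximizing sample welfare over scoring functions is APX-hard. Theorem 5.1 has a different benchmark. It compares against all social choice functions, but judges them in the worst case over a domain, which includes mergers of the observed elections. That benchmark can be much larger than the best expected distortion under $D$ itself.

## 6. Discussion

Closure under merging and relabeling is enough to make scoring functions competitive with arbitrary functions, and $\Gamma$ is the exact price. Neither assumption can be dropped. The electorates $e_{a,S}$ of Appendix A form a class closed under relabeling, and any one of them forms a convex class. On either class the profile determines the best alternative, yet mixed scoring functions can have arbitrarily large distortion.

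Our guarantees compare worst cases over a domain. They do not assert optimality on each profile, and they do not cover metric distortion, where costs are minimized and different metrics cannot be merged. Theorem 3.6 is an existence result, and its scores may have exponentially many entries.

Three questions remain. Can scores of higher order be represented and learned efficiently on natural domains? What is the best constant in place of 3 in Theorem 3.6? And how much of the factor $d\log m$ in Theorem 4.1 is necessary?

## Appendix A. Proof of Theorem 3.1

Choose $d_0\in(1,d)$, a number $0<\tau<(\Gamma(d_0)-1)/r$, and a prime $q>r$ such that

$$\frac{1+\tau}{1+\tau/q}\ge1+\frac{\Gamma(d)-1}r-\varepsilon.$$

This is possible because $\Gamma$ is continuous. Fix an integer $R>2r\tau/(d_0-1)$. Put $\zeta=Rq^2/(m-q)$ and $\rho=\tau/(m-1)$, and take $m>q^2$ so large that

$$\tau q^2\le m-1,\qquad\zeta\le\frac12,\qquad\frac{\tau r}{1-\zeta}\le\Gamma(d_0)-1,\qquad\frac{d_0}{1-\rho}\le d.$$

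For convenience, we scale utilities to sum to $m$.

*The construction.* Identify the first $q^2$ positions, called the *window*, with $\mathbb F_q\times\mathbb F_q$. For a $q$-set $S\subseteq A$ and $a\in S$, generate a ranking as follows.

1. Draw a uniformly random polynomial $g$ of degree at most $r$ over $\mathbb F_q$. Let $z$ be its coefficient of $X^r$.
2. Draw a uniformly random bijection $\iota:S\to\mathbb F_q$ subject to $\iota(a)=z$.
3. Place each $b\in S$ at $(\iota(b),g(\iota(b)))$, and fill the remaining positions uniformly with $A\setminus S$.

The position of $a$ is uniform in the window. An agent who ranks $a$ first has utility $1+\tau q^2$ for it and $1-\tau q^2/(m-1)$ for every other alternative. All other agents have utility 1 for everything. The resulting electorate $e_{a,S}$ has welfare $1+\tau$ at $a$ and $1-\rho$ elsewhere. Let $V$ be the convex hull of all these electorates.

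*Local functions fail.* Fix $S$. The bijection $\iota$ is uniform over all bijections, whichever $a\in S$ is used. Given $\iota$, the lower $r$ coefficients of $g$ are independent and uniform. Hence so are the values of $g$ at any $r$ distinct points.

Consider the probability that $r$ specified alternatives occupy $r$ specified distinct positions. Those in $S$ must land on their cells, and the positions of the others must avoid the graph of $g$. This event depends only on $\iota$ and on the values of $g$ at no more than $r$ specified points. Given the event, the others land correctly with a fixed probability. So the overall probability does not depend on $a$.

An $r$-local function therefore outputs the same lottery on all $e_{a,S}$ with $a\in S$. Some $a\in S$ receives probability at most $1/q$. On that electorate the distortion is at least $(1+\tau)/(1+\tau/q)$.

*An unrestricted function succeeds.* In a convex combination of the generating electorates, let $\theta_a$ be the total weight of those of the form $e_{a,S}$. Then

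$$(1-\rho)(1+\tau\theta_a)\le w_a\le1+\tau\theta_a.\tag{9}$$

For a profile $P$ arising in $V$, let $\theta^*_a$ be the maximum of $\theta_a$ over all combinations with profile $P$.

**Claim A.1.** *If $|B|\le R$, then $\sum_{a\in B}\theta_a^*\le r/(1-\zeta)$.*

**Proof.** Given a ranking, let $J$ be the set of members of $B$ in the window. If $|J|\le r$, mark all of $J$. If $|J|>r$, their cells lie on the graph of at most one polynomial of degree at most $r$. If there is such a polynomial, mark the member of $J$, if any, whose first coordinate equals its coefficient of $X^r$. At most $r$ alternatives are marked in every case.

Let $a\in B$. Under $e_{a,S}$, with probability at least $1-\zeta$ no member of $B\setminus S$ is in the window, and then $a$ is marked. So under $P$, the alternative $a$ is marked with probability at least $(1-\zeta)\theta_a^*$. Sum over $a\in B$. □

Let $B=\{a:\tau\theta^*_a>d_0-1\}$ and $j=|B|$. Any $R$ members of $B$ would have $\sum\theta_a^*>2r$, contrary to the claim. Hence $j<R$, and the claim gives $\tau\sum_{a\in B}\theta^*_a\le\Gamma(d_0)-1$. For $a\in B$, set

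$$\lambda_a=\frac1{d_0}\Big(1-\frac{d_0-1}{\tau\theta_a^*}\Big)>0.$$

If $j\le d_0$, these numbers clearly sum to at most 1. If $j>d_0$, the Cauchy–Schwarz inequality and the definition of $\Gamma$ give

$$\sum_{a\in B}\lambda_a\le\frac1{d_0}\Big(j-\frac{j^2(d_0-1)}{\Gamma(d_0)-1}\Big)\le\frac{j-(j-d_0)}{d_0}=1.$$

Set $\lambda_a=0$ outside $B$, and output any lottery that gives each $a$ probability at least $\lambda_a$.

Consider any combination with profile $P$ and any $a\in A$. By (9), the lottery has welfare at least $(1-\rho)(1+\tau\theta_a\lambda_a)$. For $a\in B$,

$$d_0(1+\tau\theta_a\lambda_a)=d_0+\tau\theta_a-(d_0-1)\frac{\theta_a}{\theta_a^*}\ge1+\tau\theta_a\ge w_a.$$

For $a\notin B$, we have $w_a\le1+\tau\theta_a^*\le d_0$. In both cases the lottery obtains at least $(1-\rho)w_a/d_0\ge w_a/d$. Thus $d(V)\le d$. □
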